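# A Short Proof and the Exact Output Range of a Convergence Theorem for Extended Kalman Filter-Based Network Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Huang proposed a law that adapts the measurement noise covariance in extended Kalman filter-based network training, and stated that it makes training convergent for any number $n$ of outputs. Convergence there means that a Lyapunov function decreases whenever the output error exceeds a threshold, under an assumed bound on the linearization residual. This paper gives a short proof under the same assumption. One block elimination in a positive semidefinite matrix produces the new weight error, the new covariance, and the Lyapunov bound together. The theorem follows with its original constants for $n\le 9$. For each $n\ge10$ it is false as stated: an example meets the residual bound at every step while a weight tends to infinity. For these $n$, the same proof establishes the decrease above a larger threshold, which is shown to be optimal.**

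***Index Terms*—Extended Kalman filter, Lyapunov function, recurrent neural network, Schur complement, training convergence.**

## I. Introduction

The extended Kalman filter (EKF) trains a neural network by treating its weights as a state to be estimated [2], and it is a standard tool for recurrent networks [3]. Its behavior depends on two artificial covariances, $R$ for the measurement noise and $Q$ for the process noise. A poor choice of $R$ can cause divergence, so rules for choosing $R$ with a guarantee are of practical interest.

Rubio and Yu [4] obtained such a guarantee for a single output by using a dead zone and a known residual bound. Wang and Huang [1] built on that analysis and gave an $R$ adaption law computed from training quantities alone. Their main result, [1, Th. 1], asserts convergence for any number of outputs. A related guarantee for long short-term memory networks is given in [5].

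The proof in [1] applies the matrix inversion lemma and then estimates a long series of cross terms. A shorter route is available from the energy relations of least-squares estimation [7], [8]. That route identifies the inverse of the updated covariance, completes a square, and accounts for $Q$ by monotonicity of the matrix inverse. Even the concise least-squares derivation of the filter in [9] needs inversion identities to reach the covariance form used in training.

The objective of this paper is a proof of [1, Th. 1] that needs none of these steps. The theorem cannot be proved for all $n$ as printed, because it is false for $n\ge10$. Under the residual bound of [1], it is proved here for every $n$ for which it is true, and with the optimal corrected threshold for all other $n$. Section II fixes the algorithm and the assumptions. Section III contains the proof and its consequences, and Section IV gives the counterexamples. Section V concludes.

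## II. Preliminary

### A. EKF-Based Training Algorithm

Consider a network with $p$ weights and $n$ outputs. At step $k$, let $w$ be the weight vector, $e$ the output minus its target, and $H$ the $p\times n$ matrix of output derivatives. A quantity written without an argument is taken at step $k$.

*Notation 1:* $B\equiv rI+H^TPH$, where $R=rI$ is the measurement noise covariance.

*Notation 2:* $h$ and $\lambda$ are the trace and the largest eigenvalue of $H^TPH$. Thus $0\le\lambda\le h$.

The training algorithm [1, (7)–(9)] is

$$w(k+1)=w-PHB^{-1}e \tag{1}$$

$$P(k+1)=P+Q-PHB^{-1}H^TP. \tag{2}$$

Throughout, $P(0)$ is positive definite, each $Q(k)$ is positive semidefinite, and each $r(k)$ is positive. Let $w^*$ be the optimal weight vector and $w_e=w-w^*$. The residual $\xi$ is defined by

$$e=H^Tw_e+\xi. \tag{3}$$

The network architecture enters only through (3).

### B. Convergence in EKF Training

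The Lyapunov function used in [1] and [4], which goes back to [6], is

$$V(k)=w_e^TP^{-1}w_e,\qquad \Delta V=V(k+1)-V(k). \tag{4}$$

The $R$ adaption law [1, (12)] is

$$r=\frac12\left(\frac{3h}{n}+\frac{\|e\|^2}{64n}\right)\quad\text{when }\|e\|^2>192h. \tag{5}$$

A step at which (5) applies is called *adapted*. At other steps $r$ is arbitrary.

*Remark 1:* In [1], training is called convergent when $\Delta V<0$ at adapted steps. At the remaining steps the error is bounded by the threshold in (5). The same meaning is used here. It does not assert that $e(k)\to0$.

*Remark 2:* The proof in [1] assumes the *residual bound*

$$\|\xi\|^2\le16nr. \tag{6}$$

It is introduced just before [1, (40)], motivated by a four-standard-deviation rule, and then used deterministically. Here it is stated as a hypothesis. Section IV-A shows that it cannot be omitted.

*Remark 3:* One elementary fact is needed. Suppose that the symmetric matrix $\begin{bmatrix}A&C\\ C^T&D\end{bmatrix}$ is positive semidefinite (definite) and that $D$ is positive definite. Then the Schur complement $A-CD^{-1}C^T$ is positive semidefinite (definite). To see this, evaluate the quadratic form at $(x,-D^{-1}C^Tx)$.

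## III. Convergence Proof Development

### A. R Adaption Law

*Theorem 1:* Train with (1), (2), and (5), and assume (6) at the adapted steps.

1) If $n\le9$, then $\Delta V<0$ at every adapted step.

2) For any $n$, $\Delta V<0$ at every adapted step at which

$$7\|e\|^2>192h+128n\lambda. \tag{7}$$

In particular, for any $n$ and at every step,

$$\Delta V<0\quad\text{or}\quad\|e\|^2\le C_nh,\qquad C_n=\max\left\{192,\ \frac{192+128n}{7}\right\}. \tag{8}$$

*Proof:* Suppose that $P$ is positive definite. Put $X=[\,P^{-1}w_e\ \ \ I\ \ \ H\,]$ and $Y=[\,\xi/r\ \ \ 0\ \ \ I\,]$, with block columns of widths $1$, $p$, and $n$. By (3),

$$M\equiv X^TPX+rY^TY+\operatorname{diag}(0,Q,0)=\begin{bmatrix}V+\|\xi\|^2/r&w_e^T&e^T\\ w_e&P+Q&PH\\ e&H^TP&B\end{bmatrix}. \tag{9}$$

This matrix is positive semidefinite by construction. By (1) and (2), the Schur complement of $B$ in $M$ is

$$\begin{bmatrix}V+\|\xi\|^2/r-e^TB^{-1}e&\ w_e(k+1)^T\\ w_e(k+1)&\ P(k+1)\end{bmatrix}. \tag{10}$$

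On nonzero vectors $(0,z,u)$, the form of $M$ is at least $(z+Hu)^TP(z+Hu)+r\|u\|^2>0$. Hence $P(k+1)$ is positive definite by Remark 3, and by induction so is every $P(k)$. Applying Remark 3 to $M$ and then to (10) gives

$$\Delta V\le\frac{\|\xi\|^2}{r}-e^TB^{-1}e. \tag{11}$$

The largest eigenvalue of $B$ is $r+\lambda$. At an adapted step, (6) and (5) therefore give

$$\Delta V\le16n-\frac{\|e\|^2}{r+\lambda},\qquad 16n(r+\lambda)=\frac{\|e\|^2+192h+128n\lambda}{8}. \tag{12}$$

Thus (7) implies $\Delta V<0$, which is part 2).

If $n\le9$, then $192h+128n\lambda\le7\cdot192h<7\|e\|^2$ at every adapted step, which gives part 1). Finally, a step with $\|e\|^2>C_nh$ is adapted and satisfies (7), because $\lambda\le h$. This gives (8). ■

*Remark 4:* Inequality (11) uses neither (5) nor (6). It is an equality when $Q=0$. Indeed, $M$ then has rank at most $p+n$, so its determinant vanishes. That determinant is $\det B\cdot\det P(k+1)$ times the difference between the two sides of (11).

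Inequality (11) itself is a classical least-squares energy relation; see [7], [8], and [10] for relations of this type. Reading the Kalman update as a Schur complement is also classical [10], and augmented matrices that carry estimates together with loss values appear in [11]. The simplification here comes from bordering the usual covariance matrix with the first row and column of (9). Compared with the earlier arguments, this has two advantages.

First, the inverse of the updated covariance is never calculated. No inversion lemma, cross-term estimate, or separate treatment of $Q$ is required, since (1) and (2) are simply the entries of (10).

Second, the argument is valid for several outputs. The passage from (27) to (35) in [1] requires a lower bound on the smallest eigenvalue of $B^{-1}$, whereas [1, (34)] is an upper bound. In effect, $\lambda$ is replaced there by $h/n$, which is exact for $n=1$ but too small in general. Theorem 1 recovers the conclusion for $2\le n\le9$ because (11) has coefficient $1$ on the residual term, where [1, (24)] has coefficient $3$.

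### B. Consequences for Any Number of Outputs

A small change in the law gives a decrease at all adapted steps for every $n$.

*Corollary 1:* Fix $0<\kappa\le9$, and replace $h$ in both places in (5) by $g=\max\{h,\,n\lambda/\kappa\}$. For any $n$, each adapted step that satisfies (6) has

$$\Delta V<-16n\,\frac{9-\kappa}{3+\kappa}\le0. \tag{13}$$

The law is unchanged when $n\le\kappa$. In particular, the original law gives $\Delta V<-32$ for single-output systems.

*Proof:* From $\|e\|^2>192g$ it follows that $r<\|e\|^2/(64n)$ and $\lambda<\kappa\|e\|^2/(192n)$. Hence $\|e\|^2/(r+\lambda)>192n/(3+\kappa)$. Substitute this into the inequality in (12), which relies only on (6) and (11). ■

Suppose that $\kappa<9$, that (6) holds at adapted steps, and that $w$ and $P$ are frozen at all other steps, as in a dead-zone method. Since $V\ge0$, (13) then permits only finitely many adapted steps, and eventually $\|e\|^2\le192g$ at every step.

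The original law also keeps the errors bounded for every $n$ under additional assumptions of the kind customary in EKF stability theory [12].

*Corollary 2:* Train with (1), (2), and (5). Suppose that (6) holds at every step, that $H(k)$ is bounded, and that $Q(k)\ge qI$ and $P(k)\le\bar pI$ for positive constants $q$ and $\bar p$. Then $w(k)$ and $e(k)$ are bounded.

*Proof:* Since $P(k+1)-Q$ is positive definite, $\theta=q/\bar p<1$. Apply (11) with $Q$ replaced by $Q-\theta P(k+1)\ge0$. This leaves $w(k+1)$ unchanged and multiplies $P(k+1)$ by $1-\theta$, so

$$V(k+1)\le(1-\theta)\,(V(k)+16n).$$

Thus $V$ is bounded, and so is $\|w_e\|^2\le\bar pV$. At an adapted step, $\|\xi\|^2\le16nr<\|e\|^2/4$, so (3) gives $\|e\|<2\|H^Tw_e\|$. At any other step, $\|e\|^2\le192h$, which is bounded. ■

## IV. Validation of the Output Restriction

*Theorem 2:* Let $n\ge10$ and $Q=0$.

1) For every $\rho$ with $192<\rho\le C_n$, there is an adapted step that satisfies (6), $\|e\|^2=\rho h$, and $\Delta V\ge0$. The last inequality is strict if $\rho<C_n$. Hence $C_n$ in (8) cannot be lowered.

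2) There is a smooth three-weight model, with an input sequence, for which every step is adapted and satisfies (6), but $\|w_e(k)\|\to\infty$.

By Theorem 1, the behavior in part 2) is impossible for $n\le9$, since there $V$ decreases and $P(k)\le P(0)$. Both examples below use $w^*=0$ and noise-free zero targets.

### A. Increase of the Lyapunov Function

*Proof of part 1):* Take one weight $w>0$, and let all $n$ outputs equal $\tanh w$. Then

$$\xi=\alpha e,\qquad\alpha=1-\frac{2w}{\sinh2w}.$$

Any $\alpha\in(0,1)$ is obtained by choosing $w$, and then any ratio $\rho=\|e\|^2/h>192$ is obtained by choosing $P$. The vector $e$ is an eigenvector of $B$ with eigenvalue $r+h$, so Remark 4 gives

$$\Delta V=\|e\|^2\left(\frac{\alpha^2}{r}-\frac1{r+h}\right). \tag{14}$$

Choose $\alpha^2=(\rho+192)/(8\rho)$. Then (6) holds with equality and $\Delta V=16n-\|e\|^2/(r+h)$. By the identity in (12) with $\lambda=h$, this has the sign of $192+128n-7\rho$. ■

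For example, $n=10$ and $\rho=200$ give $\Delta V=1440/209\approx6.89$. If (6) is dropped, letting $\alpha$ approach $1$ with $\rho$ fixed makes (14) positive for every $n$, including $n=1$.

### B. Divergence of a Weight

*Proof of part 2):* For $i=1,2,3$, let output $i$ be $u_i(k)w_i+u_i'(k)w_i^2$, where $u_i$ and $u_i'$ are inputs. Let the other outputs be zero. When $w_i\ne0$, the inputs can give output $i$ any value $e_i$ and any slope $H_i$. When $w_i=0$, they can give value zero and any slope.

Start from $P(0)=I$, so that $P$ stays diagonal with entries $P_i$. Write $\lambda_i=P_iH_i^2$. Whenever $r=1$, (1) and (2) reduce to

$$w_i\leftarrow w_i-\frac{P_iH_ie_i}{1+\lambda_i},\qquad P_i\leftarrow\frac{P_i}{1+\lambda_i}. \tag{15}$$

Fix the constants

$$\varepsilon=0.1,\qquad \ell=\frac n3-2\varepsilon^2,\qquad a=\sqrt{64n+191\varepsilon^2},\qquad\sigma=\frac1{\sqrt{1+\ell}}.$$

Take $w_1(0)=(1+\sigma)a/\sqrt\ell$, $w_2(0)=1$, and $w_3(0)=0$. At each step choose

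$$e=(a,\varepsilon,0,\dots,0)^T,\quad H_1=\sqrt{\frac{\ell}{P_1}},\quad H_2=-\frac{\varepsilon}{w_2},\quad H_3=\sqrt{\frac{\varepsilon^2-\lambda_2}{P_3}}.$$

The induction hypothesis, true at $k=0$, is

$$w_1/\sqrt{P_1}=w_1(0),\qquad w_2\ge1,\qquad P_2\le1,\qquad w_3=0. \tag{16}$$

Under (16), $v\equiv w_2^2/P_2\ge1$ and $\lambda_2=\varepsilon^2/v\le\varepsilon^2$, so $H_3$ is real. Moreover,

$$h=\frac n3-\varepsilon^2,\qquad\|e\|^2=64n+192\varepsilon^2.$$

The step is therefore adapted, and (5) gives $r=1$. Since $H_1w_1=(1+\sigma)a$, the residual is $\xi=(-\sigma a,2\varepsilon,0,\dots,0)^T$. For $n\ge10$, $1+\ell>4.3$, and so

$$\|\xi\|^2<\frac{64n+1.91}{4.3}+0.04<16n.$$

Thus (6) holds.

Now (15) multiplies $w_1$ by $1-(1-\sigma^2)/(1+\sigma)=\sigma$ and $P_1$ by $\sigma^2$. It leaves $w_3=0$, reduces $P_2$, and gives

$$w_2(k+1)=w_2\left(1+\frac{\varepsilon^2}{v+\varepsilon^2}\right),\qquad v(k+1)=v\,\frac{(1+2\lambda_2)^2}{1+\lambda_2}\le v(1+4\lambda_2)=v+4\varepsilon^2.$$

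Hence (16) persists and $v(k)\le1+4\varepsilon^2k$. The series $\sum_k\varepsilon^2/(v(k)+\varepsilon^2)$ diverges, so $w_2(k)\to\infty$. ■

*Remark 5:* The componentwise bound $|\xi_i|\le4\sqrt r$, from which [1] derives (6), does not exclude these examples. The first satisfies it already. In the second, $\xi$ is constant, so a fixed rotation of the outputs makes its components equal without changing $w(k)$, $P(k)$, or $r(k)$.

## V. Discussion and Conclusion

The convergence theorem of [1] reduces to one Schur complement and one scalar inequality. Under the residual bound (6), it holds with its original constants exactly when the network has at most nine outputs. With ten or more outputs, the law (5) can let a weight diverge. The Lyapunov decrease is restored by using the optimal threshold $C_nh$ or the modified law of Corollary 1.

The results allow any positive semidefinite $Q(k)$, and so cover the $Q$ adaption law of [1] whenever its estimate is positive semidefinite. No claim is made here about the effect of that law on training speed. The residual bound remains an assumption, because it involves the unknown optimal weights. Conditions on the network and the data that guarantee it would be a useful subject for future work.
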